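# On $p$-adic classification for all primes at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-optimal clusterings of a fixed dendrogram depend on the prime $p$ used to encode it. We ask how many clusterings must be kept so that, for every prime, one of them has energy within a factor $A$ of the minimum. For $n$ data and fixed $A>1$, the worst case is shown to be asymptotic to $\log n\log\log n/(2\operatorname{arccosh}A)$. An asymptotic formula is obtained in the whole range $1+n^{-o(1)}\le A\le n^{1-\eta}$. For clusterings into at most $k$ disks and arbitrarily many data, the answer is $2^{k+O(\log k)}$.

## 1. Introduction

A dendrogram with integer levels can be encoded $p$-adically for every prime $p$, and the data rarely suggest a particular prime. Bradley [2] posed the task of finding at most $k$ clusters which minimise the sum $E_p$ of the $p$-adic distances to their centers. He proposed a splitting method for it, and observed that its outcome is the same for all but finitely many primes. This leaves open whether the remaining primes produce substantially different classifications, or only decide between clusterings of nearly equal energy.

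We therefore ask for the shortest list of clusterings which contains, for every prime, one whose energy is at most $A$ times the minimum. Our main result (Theorem 4.2) is that for $n$ data and fixed $A>1$, the worst-case length is
$$
(1+o(1))\,\frac{\log n\,\log\log n}{2\operatorname{arccosh}A}.
$$
The theorem also allows $A$ to tend to $1$ or to grow like a power of $n$. It holds for the clusterings of [2] and for arbitrary partitions. The extremal dendrograms are binary, so they come from a single set of words in the digits $0,1$, read in the different rings $\mathbb Z_p$.

For one fixed ultrametric, optimal partitions can be computed efficiently [3, 4]. The closest work on a varying objective concerns *portfolios* for $L_z$-norms. By Golovin, Gupta, Kumar and Tangwongsan [6], and in greater generality by Gupta, Moondra and Singh [7], $O(\varepsilon^{-1}\log n)$ solutions suffice to approximate every $L_z$-norm of $n$ costs within $1+\varepsilon$. A logarithmic lower bound for a facility location problem is proved in [7]. A similar question for the resolution parameter in graph clustering is treated in [5].

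The energy $E_p$ is the $z$-th power of an $L_z$-norm, with $z=\log_2p$. Applied directly, the portfolio theorem gives lists of length $O(\log^2n/\log A)$. The norm comparison behind it, used on a geometric grid of exponents as in [1], gives $O(\log n\log\log n/\log A)$, and we do not claim this observation as new. Our contributions are the lower bound, which shows that dendrograms force the factor $\log\log n$, and the exact dependence on $A$. The latter improves the order of magnitude as $A\to1$. It rests on a sharpening of an estimate of Magnanti and Stratila [9] for approximating concave functions by tangents.

Section 2 fixes notation. Short lists are constructed in Section 3, and Section 4 shows that they cannot be shortened. Section 5 treats a bounded number of clusters.

## 2. Generalities

### 2.1. Dendrograms and energies

A *dendrogram* $D$ is a finite rooted tree whose ends form the dataset $X$. Each vertex $v$ has at least two children, which are vertices or ends. It also has an integer level $\ell(v)\ge0$, and levels increase strictly away from the root. If the paths to $x\ne y$ part at $v$, we put
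$$
|x-y|_p=p^{-\ell(v)}.
$$
For every $p$, these distances are realised in a sufficiently large unramified extension of $\mathbb Q_p$. If $D$ is binary, they are realised in $\mathbb Z_p$.

A *disk* is a single datum or the set of all data below a vertex. Following [2], a partition of $X$ into disks is called *verticial*. In Sections 2–4, *clustering* means a member of a fixed class of partitions which contains the verticial ones and does not depend on $p$. The verticial partitions, the more general clusterings of [2], and all partitions are such classes.

A *classification* is a clustering $\mathscr C$ together with centers $a_C\in C$ for $C\in\mathscr C$. We write
$$
E_p(\mathscr C,\mathbf a)=\sum_{C\in\mathscr C}\sum_{x\in C}|x-a_C|_p,
\qquad
e_p(\mathscr C)=\min_{\mathbf a}E_p(\mathscr C,\mathbf a).
$$

**Example 2.1.** The best centers depend on $p$, contrary to [2, Theorem 5.4]. Let the root have level $0$ and two children: a vertex of level $1$ with four ends, and a vertex of level $3$ with three ends. As a center of $X$, a datum of the first kind has energy $3+3/p$, and one of the second kind has energy $4+2/p^3$. The second is better for $p=2$, and the first for all other primes.

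### 2.2. Lists of clusterings

**Definition 2.2.** Let $k\ge1$ and $A>1$. A clustering $\mathscr C$ with at most $k$ clusters is *$A$-good at $p$* if $e_p(\mathscr C)\le A\,e_p(\mathscr C')$ for all clusterings $\mathscr C'$ with at most $k$ clusters. Let $N_A(D,k)$ be the least length of a list containing an $A$-good clustering for every prime. Let $N_A(n)$ be the maximum of $N_A(D,k)$ over all $k$ and all $D$ with at most $n$ data.

Logarithms are natural. We abbreviate
$$
\lambda=\log n,\qquad h=\operatorname{arccosh}A,\qquad s_0=\log\frac{2\lambda}{h},\qquad R=\frac{\lambda}{s_0}.
$$

**Assumption.** In the asymptotic statements of Sections 3 and 4, $\eta\in(0,1)$ is fixed, $n\to\infty$, and $A=A(n)$ satisfies $1+n^{-o(1)}\le A\le n^{1-\eta}$.

It follows that, for large $n$,
$$
n^{-o(1)}\le h\le(1-\eta/2)\lambda,\qquad\text{and}\qquad R\to\infty. \tag{1}
$$

## 3. Short lists

Fix $D$ with at most $n$ data. We may assume $k<\#X$, since otherwise the partition into singletons serves all primes. With $s=\log p$, the energy of a classification with at most $k$ clusters has the form
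$$
f(s)=\sum_{i=1}^{m}e^{-j_is},\qquad 1\le m\le n, \tag{2}
$$
with integers $j_i$. We consider these functions for all real $s>0$, and denote their pointwise minimum by $g$. If $f(\log p)\le A\,g(\log p)$, then the underlying clustering is $A$-good at $p$.

### 3.1. Comparing two primes

**Lemma 3.1.** *For $r\ge1$, every energy $f$ satisfies*
$$
n^{1-r}f(s)^r\le f(rs)\le f(s)^r, \tag{3}
$$
*and so does $g$. If $f(s)=g(s)$, then $f(rs)\le n^{|r-1|}g(rs)$ for all $r>0$.*

*Proof.* Inequality (3) is the comparison between the $L_1$- and $L_r$-norms in dimension at most $n$, and it passes to minima. For $r<1$ it yields $f(s)^r\le f(rs)\le n^{1-r}f(s)^r$. In either case, combine the upper bound for $f$ with the lower bound for $g$. ∎

**Lemma 3.2.** *There is a classification with $f(\log p)\le(1+1/n)\,g(\log p)$ for all $p\ge n^2$.*

*Proof.* Choose $f$ whose smallest exponent $L$ in (2) is as large as possible. Subject to this, let the multiplicity $m_0$ of $L$ be as small as possible. Then $f(\log p)\le(m_0+n/p)p^{-L}$. Every energy contains either $m_0$ terms equal to $p^{-L}$, or a term of size at least $p^{1-L}\ge m_0p^{-L}$. ∎

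### 3.2. Exponents in a short interval

The next lemma is the source of the constant $\operatorname{arccosh}A$.

**Lemma 3.3.** *Let $\mathcal F$ be a finite family of non-zero finite sums $\sum_jc_je^{-js}$ with $c_j\ge0$, whose real exponents $j$ all lie in one interval of length $J>0$. Let $G=\min\mathcal F$, let $Z$ be a finite subset of an interval of length $\Delta$, and let $t>0$. Then there are at most*
$$
1+\frac{J\Delta+2}{2t}
$$
*members of $\mathcal F$ such that, at each point of $Z$, one of them is at most $G\cosh t$.*

*Proof.* Multiply all functions by a common exponential and rescale the variable. They then have the form $\sum c_\theta e^{\theta y}$ with $|\theta|\le1$, and $Z$ lies in an interval of length $J\Delta/2$.

For $z\in Z$ choose $f_z\in\mathcal F$ with $f_z(z)=G(z)$, and put $u_z=f_z'(z)/f_z(z)\in[-1,1]$. Convexity in $\theta$ gives $e^{\theta\delta}\le\cosh\delta+\theta\sinh\delta$ for all real $\delta$. Hence
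$$
f_z(y)\le T_z(y):=G(z)\bigl(\cosh(y-z)+u_z\sinh(y-z)\bigr).
$$
In the variable $x=e^{2y}$, the function $e^yT_z(y)$ is affine. The function $e^yG(y)$ is concave in $x$, being a minimum of non-negative combinations of the powers $x^{(1+\theta)/2}$. Therefore
$$
I_z=\{y\mid T_z(y)\le G(y)\cosh t\}
$$
is an interval containing $z$. It suffices to cover $Z$ by few of these intervals.

Let $z_1=\min Z$. Given $z_i$, select among the intervals containing $z_i$ one which reaches furthest to the right in $Z$. Let $z_{i+1}$ be the first point of $Z$ beyond it, if there is one. Suppose that $N$ intervals are selected.

No interval $I_z$ contains both $z_i$ and $z_{i+1}$. Writing $\delta_i=z_{i+1}-z_i$ and $u_i=u_{z_i}$, we obtain
$$
\begin{aligned}
G(z_i)(\cosh\delta_i+u_i\sinh\delta_i)&>G(z_{i+1})\cosh t,\\
G(z_{i+1})(\cosh\delta_i-u_{i+1}\sinh\delta_i)&>G(z_i)\cosh t.
\end{aligned}
$$
Multiplying these and using the inequality of the arithmetic and geometric means gives
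$$
\cosh t<\cosh\delta_i+\frac{u_i-u_{i+1}}2\sinh\delta_i.
$$
By convexity, $\cosh t\ge\cosh\delta_i+(t-\delta_i)\sinh\delta_i$. So $t-\delta_i<(u_i-u_{i+1})/2$. The right hand side telescopes, and summation yields $(N-1)t-J\Delta/2\le1$. ∎

**Remark 3.4.** Approximation by tangents is used in the same spirit in [9]. For a positive non-decreasing concave function on $(0,\infty)$, it is shown there that about $\Delta/(2\log(2A-1))$ tangents achieve the factor $A$ on $[1,e^\Delta]$. It is also shown that $\sqrt x$ needs at least $\Delta/(4\operatorname{arccosh}A)$ tangents. The case $J=1$ of Lemma 3.3 has the leading term $\Delta/(2\operatorname{arccosh}A)$, which lies strictly between the two.

### 3.3. Construction of the list

**Theorem 3.5.** *It holds that*
$$
N_A(n)\le(1+o(1))\,\frac{\log R}{\log\frac{\lambda+h}{\lambda-h}}.
$$

*Proof.* By Lemma 3.2, one clustering serves all $p\ge n^2$. So we need only consider $s\le2\lambda$. Passing to subsequences, we may assume that $h/\lambda$ has a limit $\tau\in[0,1)$.

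*Case $\tau>0$.* Since $|h-\log A|\le\log2$, also $\tau'=(\log A)/\lambda$ tends to $\tau$. By Lemma 3.1, a classification which is optimal at $s$ is within the factor $A$ on $[(1-\tau')s,(1+\tau')s]$. The range $[\log2,2\lambda]$ is covered by $(\log\lambda+O(1))/\log\frac{1+\tau'}{1-\tau'}$ such intervals. As $\log R=\log\lambda+O(1)$ in this case, the claim follows.

*Case $\tau=0$.* The asserted bound is now $(1+o(1))\lambda\log R/(2h)$. Give each prime $p\le2\lambda/h$ its own optimal clustering. Their number is negligible because $R\to\infty$.

Fix $\gamma>0$. The remaining range $[s_0,2\lambda]$ is covered by at most $1+\log(2R)/\log(1+\gamma)$ blocks of the form $[S,(1+\gamma)S]$. Consider one block, let $Z$ be the set of logarithms of primes in it, and define $\kappa$ by $g(S)=e^{-\kappa S}$. By (3),
$$
n^{-\gamma}e^{-\kappa s}\le g(s)\le e^{-\kappa s} \tag{4}
$$
throughout the block.

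Choose an optimal classification for each point of $Z$. By the right half of (4), all exponents in the chosen energies are at least $\kappa$. Put $J=(1+2\gamma)\lambda/S$, and replace every exponent exceeding $\kappa+J$ by $\kappa+J$. On the block, this increases each energy by at most
$$
ne^{-(\kappa+J)s}\le n^{-2\gamma}e^{-\kappa s}\le n^{-\gamma}g(s).
$$
So the minimum of the modified energies is at most $(1+n^{-\gamma})g$ on $Z$.

Apply Lemma 3.3 to the modified energies, with $\cosh t=A/(1+n^{-\gamma})$. The selected clusterings include an $A$-good one for each prime of the block. The function $\log\cosh$ is convex and vanishes at $0$, so
$$
1\ge\frac th\ge\frac{\log\cosh t}{\log\cosh h}\ge1-\frac{n^{-\gamma}}{\log A}=1-o(1).
$$
Moreover, $J\Delta=\gamma(1+2\gamma)\lambda$ and $\lambda/h\to\infty$. Hence each block needs at most $(1+o(1))\gamma(1+2\gamma)\lambda/(2h)$ clusterings, and the whole list has length at most
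$$
(1+o(1))\,\frac{\gamma(1+2\gamma)}{\log(1+\gamma)}\cdot\frac{\lambda\log R}{2h}.
$$
Now let $\gamma\to0$. ∎

For fixed $A$, a list obeying this bound can be found as follows.

**Algorithm 3.6.** *Input.* A dendrogram with $n$ data, $k<n$, and $A\ge1+1/n$.

*Step 0.* Compute an optimal clustering for each prime $p<n^2$.

*Step $i$.* Take the least prime below $n^2$ which is not yet served, and terminate if there is none. Among the clusterings from Step 0, select one which is $A$-good on the longest run of consecutive primes below $n^2$ starting there.

*Output.* The selected clusterings and the one from Lemma 3.2.

Indeed, the second case of the proof covers the primes below $n^2$ by runs of this kind, and the greedy choice minimises the number of runs.

## 4. Dendrograms which need long lists

### 4.1. From weighted items to dendrograms

An *item* $w$ has a positive integer mass $M_w$ and a level $\ell_w\in\mathbb Z$. Its *value* at $p$ is $M_wp^{-\ell_w}$. We write $V_p(U)$ for the total value of a set $U$ of items.

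**Lemma 4.1.** *Let $W$ be a finite set of items, let $p_1,\dots,p_N$ be primes, and let $U_1,\dots,U_N$ be distinct subsets of $W$, each of cardinality $b$. Assume that*
$$
V_{p_i}(U)>A\,V_{p_i}(U_i)\qquad\text{whenever }U\subseteq W,\ \#U\ge b,\ U\ne U_i. \tag{5}
$$
*Then there is a binary dendrogram $D$ with $2\sum_wM_w$ data such that $N_A(D,2\#W-b)\ge N$.*

*Proof.* Start with any binary dendrogram whose ends are the items. Replace the end $w$ by a vertex of level $L+\ell_w$ with two branches, called the *halves* of $w$. Each half is binary, has $M_w$ data, and has all its levels at least $L'$. We choose $L$ large, and then $L'$ much larger. Put $k=2\#W-b$, and measure energies at $p_i$ in the unit $p_i^{-L}$.

Consider the verticial clustering in which the items of $U_i$ are kept whole and all others are cut into their halves. It has $k$ clusters, and its energy at $p_i$ tends to $V_{p_i}(U_i)$ as $L'\to\infty$. Hence, for suitable $L$ and $L'$, any clustering $\mathscr C$ which is $A$-good at $p_i$ has energy smaller than each left hand side in (5). Its energy is also smaller than each distance between different items.

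In particular, every cluster of $\mathscr C$ lies within one item. Let $U$ be the set of items which form a single cluster. Then $\#U+2(\#W-\#U)\le k$, so $\#U\ge b$. Wherever its center lies, an item in $U$ contributes at least its value to the energy. By (5), this forces $U=U_i$.

Since $U$ depends only on $\mathscr C$, no clustering is $A$-good at two of the primes $p_i$. ∎

### 4.2. The asymptotic formula

We use two kinds of items. As $p$ grows, light items at high positions in the tree gain in importance, and heavy items at low positions lose it. Between consecutive chosen primes, one item of each kind changes sides.

**Theorem 4.2.** *Let $n\to\infty$ and $1+n^{-o(1)}\le A\le n^{1-\eta}$. With $\lambda=\log n$, $h=\operatorname{arccosh}A$ and $R=\lambda/\log(2\lambda/h)$, it holds that*
$$
N_A(n)=(1+o(1))\,\frac{\log R}{\log\frac{\lambda+h}{\lambda-h}}.
$$
*The same is true if only binary dendrograms are allowed.*

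*Proof.* By Theorem 3.5, only the lower bound remains. Fix $\gamma>0$ so small that $(1+\gamma)(1-\eta/2)<1-3\gamma$, and put
$$
\lambda'=(1-3\gamma)\lambda,\qquad H=(1+\gamma)h,\qquad h'=(1+\gamma/2)h,\qquad r=\frac{\lambda'+H}{\lambda'-H}.
$$
By (1), $\lambda'-H$ is at least a positive constant times $\lambda$. So $r$ is bounded. Also $\log r\ge h/\lambda$. All estimates below are for large $n$ and are uniform in the indices.

*The primes.* Let $\omega=\log R$. Let $p_1$ be the least prime $\ge e^{\omega s_0}$, and let $p_{i+1}$ be the least prime $\ge p_i^{\,r}$. Write $s_i=\log p_i$ for $i\ge1$, and stop at the last index $N$ with $s_N\le\lambda/\omega$.

By Hoheisel's theorem [8], there is $\vartheta>0$ such that $[x,x+x^{1-\vartheta}]$ contains a prime for all large $x$. Thus
$$
0\le s_{i+1}-rs_i\le e^{-\vartheta s_1}\le\Bigl(\frac h{2\lambda}\Bigr)^{\vartheta\omega}=o(h/\lambda).
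$$
So $\log(s_{i+1}/s_i)=(1+o(1))\log r$. The ratio of $\lambda/\omega$ to $\omega s_0$ is $R/\omega^2$, whence
$$
N=(1+o(1))\frac{\log R}{\log r}. \tag{6}
$$
In particular, $N=n^{o(1)}$.

*The items.* For $1\le m\le N$ let
$$
a_m=\Bigl\lfloor\frac{\lambda'-H}{2s_m}\Bigr\rfloor,\qquad b_m=\Bigl\lfloor\frac{\lambda'+H}{2s_m}\Bigr\rfloor.
$$
Since $s_m\le\lambda/\omega$, rounding changes these numbers by a factor $1-o(1)$. By the choice of $r$,
$$
a_ms_m(r-1)=(1-o(1))H,\qquad b_ms_m(1-r^{-1})=(1-o(1))H. \tag{7}
$$
Put $M=n^\gamma e^{(\lambda'-H)/2}$. The set $W$ consists of $2N$ items:

- $\alpha_m$ has mass $\lceil Mp_m^{-a_m}\rceil$ and level $-a_m$;
- $\beta_m$ has mass $\lceil Mp_m^{b_m}\rceil$ and level $b_m$.

Before rounding, all masses lie between $n^\gamma$ and $n^{1-2\gamma}$. Hence $2\sum_wM_w\le n/2$. Divide all values by $M$. Up to a factor between $1$ and $1+n^{-\gamma}$, the values of $\alpha_m$ and $\beta_m$ at $p_i$ are then
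$$
\exp\Bigl(a_ms_m\Bigl(\frac{s_i}{s_m}-1\Bigr)\Bigr)
\qquad\text{and}\qquad
\exp\Bigl(b_ms_m\Bigl(1-\frac{s_i}{s_m}\Bigr)\Bigr). \tag{8}
$$
We verify (5) for the sets
$$
U_i=\{\alpha_m\mid m\ge i\}\cup\{\beta_m\mid m\le i\},
$$
which all have $N+1$ elements.

*The gap.* At $p_i$, each item in $U_i$ has value at most $1+n^{-\gamma}$. By (7) and (8), each other item has value at least $e^{(1-o(1))H}$. This exceeds $e^{h'}+n^{-\gamma}$, because $n^{-\gamma}=o(h)$. A set $U\ne U_i$ with $\#U\ge N+1$ gains at least one item, and gains at least as many as it loses. Therefore
$$
V_{p_i}(U)-V_{p_i}(U_i)\ge e^{h'}-1. \tag{9}
$$

*The value of $U_i$.* Let $d\ge0$. For $m=i-d$, the exponent of $\beta_m$ in (8) is at most $-b_ms_m(r^d-1)\le-dh'$.

For $m=i+d$, the exponent of $\alpha_m$ is at most $-a_ms_m(1-r^{-d})$. If $r^d\le1+\gamma/4$, then
$$
1-r^{-d}\ge\frac{d(r-1)}{1+\gamma/4}.
$$
Since $(1+\gamma/4)(1+\gamma/2)<1+\gamma$, the exponent is then at most $-dh'$ by (7). If $r^d>1+\gamma/4$, the exponent is at most $-c\lambda$ for a constant $c>0$. Summing, we find
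$$
V_{p_i}(U_i)\le(1+n^{-\gamma})\Bigl(\frac2{1-e^{-h'}}+Nn^{-c}\Bigr)=\frac{2+o(1)}{1-e^{-h'}}. \tag{10}
$$

*Conclusion.* We have $(e^{h'}-1)(1-e^{-h'})=2(\cosh h'-1)$. So (9) and (10) give
$$
\frac{V_{p_i}(U)}{V_{p_i}(U_i)}-1\ge(1-o(1))(\cosh h'-1)\ge(1-o(1))(1+\gamma/2)^2(\cosh h-1)>A-1,
$$
where the second inequality follows from the power series of $\cosh$. This is (5), and Lemma 4.1 yields a binary dendrogram showing $N_A(n)\ge N$.

As $\gamma\to0$, the quotient of $\log r$ and $\log\frac{\lambda+h}{\lambda-h}$ tends to $1$, uniformly for $h/\lambda\le1-\eta/2$. The theorem now follows from (6). ∎

**Example 4.3.** For fixed $A>1$, and for $A=n^\tau$ with fixed $0<\tau<1$, the theorem gives
$$
N_A(n)\sim\frac{\log n\,\log\log n}{2\operatorname{arccosh}A},
\qquad
N_{n^\tau}(n)\sim\frac{\log\log n}{\log\frac{1+\tau}{1-\tau}}.
$$
For $\varepsilon=\exp(-(\log n)^\beta)$ with fixed $0<\beta<1$, it gives
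$$
N_{1+\varepsilon}(n)\sim(1-\beta)\,\frac{\log n\,\log\log n}{\sqrt{8\varepsilon}}.
$$
The factor $1-\beta$ arises because the primes below $2\lambda/h$ are too few to contribute.

**Remark 4.4.** The construction uses $k=3N-1$. Any $k$ between this and $n/2$ is obtained by adding single data as further ends of the initial dendrogram in Lemma 4.1. Note also that the lists of Section 3 come with fixed centers, whereas the lower bound allows new centers for each prime. So recomputing centers does not affect the asymptotics.

## 5. Dependence on the number of clusters

In this section all clusterings are verticial, $A>1$ is fixed, and the number of data is unrestricted. A binary dendrogram can have $4^{k-O(\log k)}$ verticial clusterings with $k$ clusters, since they are counted by a Catalan number. We show that in the worst case about the square root of this number is needed.

A vertex is *split* by $\mathscr C$ if its disk is not contained in a cluster. Let $m_v$ be the number of data below $v$ which lie outside one largest child of $v$. The *weight* of $v$ is $m_vp^{-\ell(v)}$, and $F_p(\mathscr C)$ is the total weight of the unsplit vertices.

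**Lemma 5.1.** $(1-1/p)\,F_p(\mathscr C)\le e_p(\mathscr C)\le F_p(\mathscr C)$.

*Proof.* It suffices to treat one cluster. The datum reached by always descending to a largest child has energy equal to the sum of the weights on its path. This gives the upper bound.

Now let $a$ be any center. For each vertex $v$ of the cluster, at least $m_v$ data lie in children of $v$ which do not contain $a$. Charge $p^{-\ell(v)}$ to each of them. A datum $x$ is charged only by vertices on its own path, from the point where that path leaves the path to $a$. So it receives at most $|x-a|_p(1+p^{-1}+p^{-2}+\cdots)$. ∎

**Theorem 5.2.** *There is a constant $C_A$ such that, for all $k\ge2$,*
$$
2^{k-2}\le\sup_DN_A(D,k)\le C_A\,2^k\,k^3\log k.
$$
*In fact, for any $2^{k-2}$ prescribed primes there is a binary dendrogram on which no verticial clustering with at most $k$ clusters is $A$-good at two of them.*

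*Proof. Lower bound.* Take a complete binary tree with vertices at depths $0,\dots,k-2$. Assign the prescribed primes to its bottom vertices in increasing order from left to right, and write $t=\log_2p$. For every other vertex $v$, choose a rational $x_v>0$ strictly separating the values of $t$ below its two children.

Define affine functions $y_v(t)$, starting with $0$ at the root. If $v$ has depth $d$, its left and right children receive
$$
y_v(t)-\varepsilon^d(x_v+2t)\qquad\text{and}\qquad y_v(t)-\varepsilon^d(2x_v+t),
$$
where $\varepsilon>0$ is a small rational number.

Consider a prescribed prime and the path to its vertex. At a vertex $v$ of depth $d$ on this path, the child on the path exceeds its sibling by $\varepsilon^d|x_v-t|$. Further down the path the values decrease by only $O(\varepsilon^{d+1})$, and below the sibling they decrease as well. So for small $\varepsilon$, every vertex on the path has a strictly larger value than every vertex off it.

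Let $Q$ be a large integer clearing all denominators, and write $Qy_v(t)=c_v-\ell(v)t$. Away from the root, the integers $\ell(v)$ increase strictly and the integers $c_v$ decrease strictly. Put $m_v=2^{c+c_v}$, with an integer $c$ making all exponents non-negative.

These numbers $m_v$ can be realised. Give the root $2m_{\rm root}$ data. At a vertex with at least $2m_v$ data, pass $m_v$ of them to one child and the rest to the other. The process continues, because $2m_{v'}\le m_v$ for every child vertex $v'$ of $v$. Below each bottom vertex, arrange the two parts as binary dendrograms with levels so large that their weights are negligible.

The weight of $v$ is now $2^{c+Qy_v(t)}$. For large $Q$, each weight on the path of a prescribed prime exceeds $2A$ times the sum of all weights off the path. Splitting exactly this path gives $k$ clusters. Every other clustering with at most $k$ clusters leaves a vertex of the path unsplit. By Lemma 5.1, the path gives the only $A$-good clustering at this prime.

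*Upper bound.* Call a vertex *accessible* if some clustering with at most $k$ clusters splits it. Splitting a vertex with $d$ children adds $d-1$ clusters. By induction on $k$, there are at most $2^{k-1}-1$ accessible vertices: a root with $d\le k$ children allows at most $1+d(2^{k-d}-1)\le2^{k-1}-1$ of them, and a root with more children allows none.

Fix a small $\varepsilon>0$ depending on $A$, and put $K=k+\lceil k/\varepsilon\rceil$. Regard the weights as functions of $s=\log p$. Let $T(s)$ be the set of the $K$ heaviest accessible vertices, or of all of them if there are fewer. Ties are broken by a fixed order.

Number the accessible vertices in order of decreasing level. As $s$ grows, a vertex can be overtaken only by one of smaller level. So each change of $T(s)$ increases the sum of the numbers of its members. Hence the $s$-axis falls into at most $K2^{k-1}$ intervals on which $T(s)$ is constant.

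Fix such an interval, with $T(s)=T$. Let $P(\mathscr C)$ be the weight of the vertices in $T$ left unsplit by $\mathscr C$, and let $P_0$ be the weight of all vertices outside $T$. A clustering splits fewer than $k$ vertices. If one of them lies outside $T$, then at least $k/\varepsilon$ vertices of $T$ remain unsplit, and each is at least as heavy as that vertex. Therefore
$$
(1-\varepsilon)\bigl(P(\mathscr C)+P_0\bigr)\le F_p(\mathscr C)\le P(\mathscr C)+P_0. \tag{11}
$$

Cut the interval at all points where a non-constant ratio of two weights in $T$ equals $(1+\varepsilon)^{-j}$, for an integer $0\le j\le\lceil\log_{1+\varepsilon}(K/\varepsilon)\rceil$. Counting the cut points as pieces, we get $O_A(k^2\log k)$ pieces. On each piece the order of the weights in $T$ is constant. Moreover, each ratio not exceeding $1$ either stays at most $\varepsilon/K$ or varies by a factor of at most $1+\varepsilon$.

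Let $\mathscr C$ minimise $P$ at one point $s_*$ of a piece, and let $\mathscr C'$ be any competitor. We claim that, on the whole piece,
$$
P(\mathscr C)\le\frac{1+2\varepsilon}{1-2\varepsilon}\,P(\mathscr C'). \tag{12}
$$
This is clear if the sum $P(\mathscr C)$ is empty. Otherwise divide both sums by the largest weight occurring in either. Let $y$ be the normalised value of $P(\mathscr C')$ at $s_*$. It is the larger of the two sums there, so $y\ge1$. Throughout the piece, the normalised sums satisfy
$$
P(\mathscr C)\le(1+\varepsilon)y+\varepsilon\le(1+2\varepsilon)y,
\qquad
P(\mathscr C')\ge\frac{y-\varepsilon}{1+\varepsilon}\ge(1-2\varepsilon)y.
$$
This proves (12).

If $\varepsilon$ is small enough, then (11), (12) and Lemma 5.1 show that $\mathscr C$ is $A$-good at every prime $p\ge1/\varepsilon$ of the piece. There are $O_A(2^kk^3\log k)$ pieces altogether. The primes below $1/\varepsilon$ receive their own optimal clusterings. ∎

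## 6. Conclusion

The choice of the prime can change the optimal classification of a dendrogram substantially. No bounded list of clusterings serves all primes, even if a loss by the factor $n^{1-\eta}$ is accepted. Nevertheless, short lists always exist, and their worst-case length is determined asymptotically for $1+n^{-o(1)}\le A\le n^{1-\eta}$. It is the same for verticial clusterings and for arbitrary partitions, and is already attained by binary data. With at most $k$ verticial clusters, the worst-case length is $2^k$ up to a polynomial factor. The size of that factor, and the asymptotics of $N_A(n)$ when $A-1$ is a fixed negative power of $n$, are not determined here.
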